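# Learning Exact Equilibria with Nash-Q in Every Finite-Horizon Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tabular Nash-Q learning in general-sum stochastic games with a finite horizon $H$ and unknown dynamics. Adalat, Hamel-De le Court and Belardinelli proved that its exploitability vanishes if the selected equilibrium payoff is continuous at every limiting stage game. We remove this assumption without changing the update rule. With a random initial table and step sizes $c/N$, where $c<1/(2H)$, the Q-values and the strategies converge almost surely to those of an exact subgame-perfect equilibrium. This holds in every game and for every semialgebraic equilibrium selector. It applies to any fixed exploration policy with full support, and a gated step-size rule extends it to adaptive exploration. We also give explicit polynomial rates. The order $1/H$ is optimal, since convergence can fail at $c=6/H$. With the usual step size $1/N$, a two-agent game of horizon two defeats every selector.

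**Keywords:** Multi-agent Reinforcement Learning, General-Sum Games, Nash-Q Learning, Equilibrium Selection

## 1 Introduction

*Rational synthesis* asks for strategies that meet a temporal specification and from which no agent wishes to deviate. When the dynamics are unknown, these strategies must be learned. Adalat, Hamel-De le Court and Belardinelli [1] reduce finite-trace temporal objectives to terminal payoffs in a finite-horizon product game. They then analyse *Nash-Q learning* [8], which backs up the payoff of a selected equilibrium at each successor state.

Their convergence theorem assumes that the selected payoff is continuous at the limiting Q-values. This is a condition on the unknown game, and temporal objectives violate it easily. Suppose an agent has already met its objective but still chooses between two actions that matter to another agent. Its limiting Q-values are tied, so an arbitrarily small error decides the other agent's payoff. No selector is continuous there.

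We show that the learner can overcome this through its step sizes. With steps $c/N$ and $c<1/2$, the influence of the initial table decays like $N^{-c}$, more slowly than the sampling noise. A random initial table therefore breaks ties consistently, although it vanishes in the limit. The difficulty is to control how noise passes through several layers of discontinuous equilibrium selection. We prove that each layer amplifies it by at most a factor of about $N^c$.

**Contributions.** (i) We prove almost-sure convergence of Nash-Q to an exact subgame-perfect equilibrium, with no assumption on the game (Theorem 1). The strategies themselves converge, which in [1] requires a second, stronger continuity assumption. (ii) We extend the result to adaptive exploration (Theorem 2) and give explicit rates (Theorem 3). (iii) We show that none of our restrictions on the step sizes, initial table and selector can be dropped (Theorem 4), and that the critical gain is $\Theta(1/H)$ (Theorem 5).

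All proofs are in Appendix A.

## 2 Preliminaries

**Finite-Horizon Games.** There are $n$ agents. The finitely many reachable states form layers $X_0=\{x_0\},X_1,\dots,X_H$. A terminal state $x$ has payoff $R(x)\in[0,1]^n$, and all states of $X_H$ are terminal. A *pair* $z=(x,\mathbf a)$ consists of a non-terminal state and one of its finitely many legal joint actions. If $x\in X_t$, the successor lies in $X_{t+1}$ and has unknown law $P(\cdot\mid z)$. We write $PV(z)=\sum_yP(y\mid z)V(y)$.

This model includes the time-augmented product games of [1]. Our counterexamples have Boolean payoffs, so they are instances of that framework with objectives $\mathsf F\,\mathit{win}_i$.

For a Markov profile $\sigma$, let $u_i(\sigma)$ be agent $i$'s expected payoff from $x_0$. Its *exploitability* is
$$\mathsf{Exploit}(\sigma)=\max_i\sup_{\sigma_i'}\big[u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)\big].$$
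A *subgame-perfect Nash equilibrium* (SPNE) admits no profitable unilateral deviation from any state.

**Nash-Q Learning.** A *stage game* $g$ at $x$ assigns a vector in $[0,1]^n$ to each legal joint action. A *selector* is a family of Borel maps such that $\mathsf{Sel}_x(g)$ is a Nash equilibrium of $g$. Its payoff vector is $\mathsf{Val}_x(g)$.

Nash-Q maintains a table $Q(z)\in[0,1]^n$, initially $\theta$. Set $V(y)=R(y)$ at terminal states and $V(y)=\mathsf{Val}_y(Q(y))$ elsewhere. A transition from $z$ to $y$ triggers the update
$$Q(z)\leftarrow(1-\alpha)Q(z)+\alpha V(y).\tag{1}$$
The current profile is $\sigma(x)=\mathsf{Sel}_x(Q(x))$. We call the initial table *random* if its law has a Lebesgue density, as it does when its entries are independent and uniform.

**Tame Selectors.** An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^d$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals [5].

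**Definition 1 (Tame Selector).** A selector is *tame* if the graphs of the maps $\mathsf{Sel}_x$ are definable in one o-minimal structure.

Tameness does not require continuity. Every semialgebraic selector is tame, including exact support enumeration with a fixed tie-breaking order. So is the rule of [1], which maximises total payoff and then minimum payoff, when it is applied to all equilibria and remaining ties are broken lexicographically.

**Problem Statement.** The convergence theorem of [1, Section 3.4] assumes:

- (i) an initial table with entries in $[0,1]$;
- (ii) steps in $[0,1]$ with $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$ at every pair;
- (iii) a Borel selector, pairs and steps chosen from the past, and successors drawn from $P$;
- (iv) continuity of each $\mathsf{Val}_x$ at the table $Q^{\mathsf{Sel}}(x)$ obtained by exact backward induction.

It concludes that Q-values and payoffs converge and that exploitability vanishes. We seek choices within (i)–(iii), made without knowing $P$, under which Nash-Q converges in every game.

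Throughout, $O^*(k^{-\beta})$ means $O(k^{-\beta+\epsilon})$ for every $\epsilon>0$. Constants may depend on the game and on the run.

## 3 Convergence Guarantees

### 3.1 Slow Step Sizes

A *schedule* uses the step $\alpha_t(N)$ for the $N$th update of a pair in layer $t$.

**Definition 2 (Slow Schedule).** A schedule is *slow* if each layer uses either

- $\alpha_t(N)=c_t/N$ with *gain* $c_t>0$, or
- $\alpha_t(N)=1/((N+1)\log(N+1))$, in which case we set $c_t=0$,

and $\sum_{t<H}c_t<1/2$.

Slow schedules satisfy (ii). A common gain $c<1/(2H)$ is slow, and the logarithmic schedule is slow for every horizon.

**Definition 3 (Stationary Sampling).** Learning proceeds in rounds. In round $k$, each pair with $I_k(z)=1$ is updated once, using successor $Y_k(z)$, in order of increasing layer. The data $(I_k,Y_k)$ are i.i.d. across rounds and independent of $\theta$, and
$$\Pr\big(I_k(z)=1,\ Y_k(z)=y\big)=\mu_zP(y\mid z),\qquad\mu_z>0.$$

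Definition 3 covers online episodic learning under any fixed behaviour policy with full support. It also covers *synchronous* sampling, where $I_k\equiv1$ and successors are drawn independently. We write $Q^k,V^k,\sigma_k$ for the iterates after round $k$.

**Theorem 1 (Convergence in Every Game).** *Consider any finite-horizon game and any tame selector. Run Nash-Q under stationary sampling, with a slow schedule and a random initial table. Almost surely, along the sequence of all updates:*

1. *the profile converges to a Markov SPNE $\sigma_\infty$;*
2. *the table converges to the action values $Q^\infty$ of $\sigma_\infty$;*
3. *each agent's payoff converges to $u_i(\sigma_\infty)$, and exploitability converges to zero.*

The proof is in Appendix A.2. The limit may depend on the run. When (iv) also holds, the theorem of [1] identifies $Q^\infty$ as $Q^{\mathsf{Sel}}$. As in [1], the limiting equilibrium need not meet a given probabilistic threshold, which must be certified separately.

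### 3.2 Adaptive Exploration

Exploration rules such as $\varepsilon$-greedy depend on the current table. We handle them by setting some steps to zero.

**Definition 4 (Gated Schedule).** Rounds begin after the first transition. At the start of a round, let $\mathcal K$ be the set of pairs tried so far. The round has phases $t=0,\dots,H-1$. Phase $t$ *accepts* the first transition it observes from each layer-$t$ pair of $\mathcal K$, and ends once all those pairs have been accepted. The $N$th accepted transition from a pair receives step $\alpha_t(N)$. All other transitions receive step zero.

**Theorem 2 (Convergence under Arbitrary Exploration).** *Suppose exploration satisfies (iii) and almost surely tries every pair infinitely often. Then a gated slow schedule satisfies (ii) and (iii). With a tame selector and a random initial table, all conclusions of Theorem 1 hold.*

The proof is in Appendix A.3. Condition (ii) already forces every pair to be tried infinitely often, so Theorem 2 asks no more of exploration than [1] does.

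### 3.3 Convergence Rates

Write $\Psi_x=(\mathsf{Sel}_x,\mathsf{Val}_x)$, and let $D\ge1$. A semialgebraic selector has *degree at most $D$* if, for each $x$, there is a finite list of nonzero polynomials $p(g,y)$, of degree at most $D$ in $y$, with the following property. For every $g$, each coordinate $y$ of $\Psi_x(g)$ satisfies $p(g,y)=0$ for some listed $p$. Such a $D$ always exists, because the graph of a semialgebraic function lies in an algebraic hypersurface.

**Theorem 3 (Polynomial Rate).** *In Theorem 1, let the selector be semialgebraic of degree at most $D$, and take $c_t=\frac D2(D+1)^{t-H}$. This schedule is slow, and almost surely*
$$\|Q^k-Q^\infty\|+\|\sigma_k-\sigma_\infty\|+\mathsf{Exploit}(\sigma_k)=O^*(k^{-\beta}),\qquad\beta=\tfrac12(D+1)^{-H}.$$
*With two agents one can always take $D=1$.*

The proof is in Appendix A.4. We do not claim that this exponent is optimal.

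## 4 Tightness Analysis

Theorem 1 replaces an assumption on the game with three restrictions on the learner. Each is needed.

**Theorem 4 (Necessity of the Restrictions).** *In each case below there is a game of horizon two in which, under episodic sampling with uniform actions, the profile almost surely fails to converge and $\limsup\mathsf{Exploit}\ge1/16$ along the updates.*

*(a) The last layer uses $\alpha(N)=\min\{1,c/N\}$ with $c\ge1/2$. The selector and initial table are arbitrary, and there are two agents.*

*(b) The initial table is zero. The selector and slow schedule are arbitrary, and there are two agents.*

*(c) The selector is a suitable Borel selector. The slow schedule and random initial table are arbitrary, and there are three agents.*

The proof is in Appendix A.5. Part (a) shows that (iv) cannot simply be deleted from [1], and it covers the step size $1/N$ used in that paper's experiments. It also shows that the condition $\sum c_t<1/2$ cannot be relaxed even to $\sum c_t\le1/2$.

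The next result shows that a common gain must shrink with the horizon. A selector is *mixing* if it returns a completely mixed equilibrium whenever one exists. Semialgebraic mixing selectors exist by definable choice [5].

**Theorem 5 (Necessity of the Horizon Dependence).** *Let $0<c<1/4$ and $H\ge6/c$. There is a game of horizon $H$ with the following property. For every mixing selector, synchronous Nash-Q with steps $c/N$ and a uniformly distributed initial table has $\limsup\mathsf{Exploit}\ge1/8$ with positive probability.*

The proof is in Appendix A.6. The number of agents in this game depends on $c$.

Let $c^*(H)$ be the supremum of those $\bar c$ for which the conclusion of Theorem 1 holds at horizon $H$ for every common gain in $(0,\bar c)$. For $H>24$, Theorems 1 and 5 give
$$\frac1{2H}\le c^*(H)\le\frac6H.$$

## 5 Related Work

The closest result is the conditional theorem of Adalat et al. [1]. We use their setting and their argument for passing from profiles to exploitability. Hu and Wellman [8] introduced Nash-Q and proved convergence when all stage games met during learning have global optima, or all have saddle points. Littman [11] treats coordination and adversarial equilibria, and the delayed variant of Zehfroosh and Tanner [17] keeps the assumptions of Nash-Q. Kearns, Mansour and Singh [9] study finite-horizon planning with arbitrary selectors. Xie et al. [16] illustrate the instability of general-sum equilibrium values. In discounted games, even exact value iteration can cycle [18].

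Model-based algorithms, such as those of Liu et al. [12] and He and Parker [7], learn approximate equilibria from polynomially many samples. For a fixed accuracy their bounds are better than Theorem 3. They do not address convergence of the model-free recursion (1).

The change of behaviour at gain $1/2$ is classical for scalar stochastic approximation [14] and for urns [6]. Semialgebraic and o-minimal methods in game theory appear in [2, 3, 4]. Our Lemma 1 is close to known generic regularity results, such as Verdier stratification [13], and we include a direct proof. The new steps are the propagation of errors through discontinuous selectors and the construction showing that amplification across layers does occur.

## 6 Conclusions and Future Work

With a tame selector, a random initial table and slow steps, Nash-Q converges to an exact subgame-perfect equilibrium in every finite-horizon game. The critical common gain has order $1/H$.

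Future work could determine the constant in $c^*(H)$ and decide whether two-agent games allow a gain independent of $H$. It also remains open whether the exponent in Theorem 3 must decay exponentially with the horizon.

## References

1. O. Adalat, E. Hamel-De le Court, F. Belardinelli. Learning rational strategies for temporal objectives in multi-agent systems. arXiv:2610.22287, 2026.
2. T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 1976.
3. L. Blume, W. Zame. The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62, 1994.
4. J. Bolte, S. Gaubert, G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.* 40, 2015.
5. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
6. D. Freedman. Bernard Friedman's urn. *Ann. Math. Statist.* 36, 1965.
7. A. Y. He, D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.
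8. J. Hu, M. Wellman. Nash Q-learning for general-sum stochastic games. *JMLR* 4, 2003.
9. M. Kearns, Y. Mansour, S. Singh. Fast planning in stochastic games. *UAI*, 2000.
10. J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32, 1975, and 34, 1976.
11. M. Littman. Friend-or-foe Q-learning in general-sum games. *ICML*, 2001.
12. Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.
13. T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.
14. P. Major, P. Révész. A limit theorem for the Robbins–Monro approximation. *Z. Wahrsch. Verw. Gebiete* 27, 1973.
15. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
16. Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.
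17. A. Zehfroosh, H. Tanner. PAC reinforcement learning algorithm for general-sum Markov games. arXiv:2009.02605, 2020.
18. M. Zinkevich, A. Greenwald, M. Littman. Cyclic equilibria in Markov games. *NeurIPS*, 2005.

## Appendix A: Technical Details

### A.1 Definable Families

We use three standard facts from [5] and a theorem of Speissegger [15].

- **(O1)** A definable function of one variable is continuous and monotone on each piece of a finite partition into points and intervals. In a definable family, the number of pieces is bounded.
- **(O2)** A definable function on $\mathbb R^d$ is $C^1$ outside a closed definable set of dimension less than $d$. Definable sets of dimension less than $d$ are Lebesgue null.
- **(O3)** The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. For nonempty definable $E$, we have $\dim(\overline E\setminus E)<\dim E$.
- **(O4)** Every o-minimal structure extends to one in which antiderivatives of continuous definable functions on open intervals are definable.

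We work in the extension given by (O4). In it, logarithms and real powers are definable.

**Lemma 1 (Generic Uniform Lipschitz Bound).** *Let $\Phi:[s_0,\infty)\times\mathbb R^d\to\mathbb R^m$ be bounded and definable. For almost every $v$, there are a neighbourhood of $v$ and a constant $L$ such that $\Phi(s,\cdot)$ is $L$-Lipschitz on that neighbourhood for all large $s$.*

*Proof.* We may take $m=1$. Reparametrise by $u=1/(1+s-s_0)$, so that $\Phi$ is defined on the strip $(0,1)\times\mathbb R^d$ and $u\to0$. For an integer $L$, let $A_L$ be the definable set of $(u,v)$ such that $\Phi(u,\cdot)$ is not $C^1$ near $v$, or $\|\nabla_v\Phi(u,v)\|_1>L$.

Fix a bounded cube $B$. By (O1), the integral of $|\partial_{v_i}\Phi|$ along a line parallel to the $i$th axis is bounded, uniformly in the line and in $u$. By (O2), Fubini's theorem and Markov's inequality,
$$\mathrm{Leb}\{v\in B:(u,v)\in A_L\}\le C_B/L\quad\text{for every }u.\tag{2}$$

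Let $E$ be the boundary of $A_L$ within the strip. By (O3), $\dim E\le d$, and the set of $v$ with $(0,v)\in\overline E$ has dimension less than $d$. So for almost every $v$, some set $(0,r)\times\mathrm{Ball}(v,r)$ misses $E$. Being connected, it is either contained in $A_L$ or disjoint from $A_L$.

By (2) and Fatou's lemma along $u=1/j$, the first case occurs on a subset of $B$ of measure at most $C_B/L$. Hence, for almost every $v$, the second case occurs for some $L$. The mean value theorem gives the claim. ∎

### A.2 Proof of Theorem 1

For use in Theorem 2, we allow the rounds to be preceded by a *preamble*. This is a fixed finite list of updates whose successors are independent of $\theta$ and of the rounds.

*Order of choices.* Let $\omega$ denote all sampled data, and let $\theta_t$ be the initial table in layer $t$. Given $\omega$, the iterates in layers after $t$ depend only on $\theta_{>t}=(\theta_{t+1},\dots,\theta_{H-1})$. We choose $\omega,\theta_{H-1},\dots,\theta_0$ in that order, each outside a null set depending on the earlier choices. The conclusion is a measurable event in $(\omega,\theta)$, and $\theta$ has a density and is independent of $\omega$. By Tonelli's theorem, it suffices to prove the conclusion for such choices.

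Put $\beta_t=\frac12-\sum_{j=t}^{H-1}c_j>0$. We prove by backward induction that, for every non-terminal $x\in X_t$, there is a bounded definable function $\varphi_x$ with
$$\big(\sigma_k(x),V^k(x)\big)=\varphi_x(k)+O^*(k^{-\beta_t}).\tag{3}$$
The function $\varphi_x$ may depend on the choices already made.

Fix a pair $z$ in layer $t$, and write $c=c_t$ and $\mu=\mu_z$. Terminal values are constant, so the induction hypothesis gives a bounded definable $f$ with
$$PV^k(z)=f(k)+O^*(k^{-\beta_{t+1}}).\tag{4}$$
For $t=H-1$ this holds with $f$ constant.

*Unrolling the update.* Define
$$G(N)=\prod_{j\le N}(1-\alpha_t(j))^{-1},\qquad w(N)=\alpha_t(N)G(N).$$
Let $\kappa(s)=s^c$ if $c>0$, and $\kappa(s)=\log s$ otherwise. Taking logarithms shows that, for some $C>0$,
$$G(N)=C\kappa(N)(1+O(1/N)),\qquad w(N)=C\kappa'(N)(1+O(1/N)).$$

Let $N_k$ count the updates of $z$ through round $k$. Hoeffding's inequality and the Borel–Cantelli lemma give $N_k=\mu k+O^*(k^{1/2})$ almost surely. With $h_z(s)=C\kappa(\mu s)$, it follows that
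$$G(N_k)=h_z(k)\big(1+O^*(k^{-1/2})\big),\qquad\mu\,w(N_{k-1}+1)=h_z'(k)\big(1+O^*(k^{-1/2})\big).\tag{5}$$
Here $h_z\to\infty$ and $h_z(s)=O^*(s^c)$. The derivative $h_z'$ is positive, decreasing and $O(s^{c-1})$.

Layers are updated in increasing order, so round $j$ uses the targets $V^{j-1}$. Multiplying (1) by $G$ and summing gives
$$G(N_k)Q^k(z)=\theta(z)+K_0+M_k+\sum_{j\le k}\mu\,w(N_{j-1}+1)\,PV^{j-1}(z).\tag{6}$$
Here $K_0$ comes from the preamble, and $M$ is the martingale with increments
$$\Delta M_j=w(N_{j-1}+1)\big[I_j(z)V^{j-1}(Y_j(z))-\mu PV^{j-1}(z)\big].$$
Apart from $\theta(z)$, the right side of (6) depends only on $(\omega,\theta_{>t})$.

*The martingale term.* For $0<\rho<\frac12-c$, the martingale $\sum_jj^\rho\Delta M_j$ has almost surely finite predictable quadratic variation by (5). It therefore converges, and summation by parts gives
$$M_k=M_\infty+O^*(k^{c-1/2}).\tag{7}$$
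This holds almost surely for each fixed $\theta_{>t}$. By Fubini's theorem, we may assume that it holds for our choices.

*The drift term.* By (4) and (5), the $j$th summand in (6) is $h_z'(j)f(j-1)+O^*(j^{c-1-\beta_{t+1}})$. Since $\beta_{t+1}-c=\beta_t>0$, the errors are summable, with tail $O^*(k^{-\beta_t})$.

Choose $s_0$ beyond which $h_z$ is positive and each coordinate of $f$ is continuous and monotone. Then $F_z(s)=\int_{s_0}^sh_z'f$ is definable by (O4). Coordinatewise, for large $j$,
$$\Big|h_z'(j)f(j-1)-\int_{j-1}^jh_z'f\Big|\le\|f\|_\infty\big(h_z'(j-1)-h_z'(j)\big)+h_z'(j-1)\,|f(j)-f(j-1)|.$$
These errors are also summable, with tail $O(k^{c-1})$.

Since $Q^k$ is bounded, replacing $G(N_k)$ by $h_z(k)$ in (6) costs $O^*(k^{c-1/2})$. As $\beta_t\le\frac12-c$, we obtain
$$Q^k(z)=\frac{\theta(z)+K_z+e_k(z)+F_z(k)}{h_z(k)},\qquad e_k(z)=O^*(k^{-\beta_t}),\tag{8}$$
where $K_z$ and $F_z$ do not depend on $\theta_t$.

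*Passing through the selector.* Extend $\Psi_x$ to all real tables by clipping entries to $[0,1]$. For large $s$, define
$$\Phi_x(s,v)=\Psi_x\left(\Big(\frac{v(\mathbf a)+F_{x,\mathbf a}(s)}{h_{x,\mathbf a}(s)}\Big)_{\mathbf a}\right).$$
This map is bounded and definable, and it does not depend on $\theta_t$. So for almost every $\theta_t$, the point $v=(\theta(x,\mathbf a)+K_{x,\mathbf a})_{\mathbf a}$ satisfies the conclusion of Lemma 1. Then
$$\Psi_x(Q^k(x))=\Phi_x(k,v+e_k)=\Phi_x(k,v)+O^*(k^{-\beta_t}).$$
This proves (3) with $\varphi_x=\Phi_x(\cdot,v)$.

Moreover, $Q^k-Q^{k-1}=O(1/k)$. Every table whose entries are taken from $Q^{k-1}$ or $Q^k$ therefore has the form (8), and satisfies (3) with the same $\varphi_x$. This covers all tables arising within round $k$.

*The limit.* By (O1), each $\varphi_x$ has a limit at infinity. So the profile and values converge, say to $\sigma_\infty$ and $V^\infty$. Since $h_z\to\infty$, equation (8) gives
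$$Q^k(z)\to\lim f=PV^\infty(z)=:Q^\infty(z).$$
Passing to the limit in the equilibrium inequalities shows that $\sigma_\infty(x)$ is an equilibrium of $Q^\infty(x)$ with payoff $V^\infty(x)$. By backward induction, $V^\infty$ and $Q^\infty$ are the true values of $\sigma_\infty$. No one-stage deviation is profitable, so $\sigma_\infty$ is an SPNE.

Finally, as observed in [1], each $u_i$ is a polynomial in the Markov profile, and each best-response payoff is a maximum of finitely many polynomials. Payoffs and exploitability are thus Lipschitz in the profile, which gives the last claim. ∎

### A.3 Proof of Theorem 2

Every pair is tried infinitely often, so every phase ends and $\mathcal K$ eventually contains all pairs. Each pair is therefore accepted infinitely often, which gives (ii). Acceptance is decided before the successor is drawn, which gives (iii).

Let $Y(z,N)$ be the successor in the $N$th accepted transition from $z$. We claim that these variables are independent, have laws $P(\cdot\mid z)$, and are independent of $\theta$. Fix finitely many indices $(z,N)$ and states $y_{z,N}$ with $P(y_{z,N}\mid z)>0$. At each time, form the product of
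$$\mathbf 1[Y(z,N)=y_{z,N}]\,/\,P(y_{z,N}\mid z)$$
over those indices already observed. By (iii), this is a bounded martingale starting at one. Every index is eventually observed, so the full product has conditional mean one given $\theta$. This proves the claim.

For a fixed finite list $\pi$ of pairs, consider the auxiliary run with preamble $\pi$ followed by synchronous rounds. It uses $Y(z,N)$ at the $N$th update of $z$. Appendix A.2 applies to this run. There are countably many lists, so almost surely its conclusions hold for all of them.

The accepted transitions of the actual run consist of some list $\pi$ followed by complete rounds. Updates to distinct pairs in one layer commute. The actual run therefore agrees with the auxiliary run for $\pi$ at the end of each complete round. Its intermediate tables take their entries from two consecutive such tables, a case covered in Appendix A.2. ∎

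### A.4 Proof of Theorem 3

The gains give $\beta_t=\frac12(D+1)^{t-H}$ and $c_t=D\beta_t$, so the schedule is slow. We show inductively that $\varphi_x$ in (3) can be taken constant.

If this holds after layer $t$, then $f$ in (4) is constant, and (8) becomes
$$Q^k(x)=g^*+k^{-c_t}\big(v+O^*(k^{-\beta_t})\big).\tag{9}$$
Here $g^*=Q^\infty(x)$ does not depend on $\theta_t$, and $v$ is an invertible affine image of $\theta(x)$. For almost every $\theta_t$, no coordinate of $v$ is zero, and no listed polynomial $p(g^*+v,\cdot)$ vanishes identically.

The first property and (9) imply that $g^*+rv$ has entries in $[0,1]$ for small $r>0$. The second implies that each $p(g^*+rv,y)$ is a nonzero polynomial in $(r,y)$.

Each coordinate of $r\mapsto\Psi_x(g^*+rv)$ is bounded and semialgebraic. For small $r>0$ it is therefore a continuous root of one such polynomial. By the Newton–Puiseux theorem, it is a convergent power series in $r^{1/e}$ for some integer $e\le D$. It is thus within $O(r^{1/D})$ of its limit. At $r=k^{-c_t}$, this says that $\varphi_x(k)$ is within $O(k^{-\beta_t})$ of a constant, completing the induction.

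The stated rate follows from (3), (9), the inequalities $c_t\ge\beta_t\ge\beta_0$, and the Lipschitz property of exploitability.

For two agents, consider the linear indifference equations for each pair of supports. Outside the zero set of a nonzero polynomial $p_0(g)$, they have no solution for supports of unequal size, and a unique solution for supports of equal size. By Cramer's rule, all equilibrium probabilities and payoffs are then given by finitely many rational functions of $g$. Clearing denominators and adding $p_0$ to the list gives $D=1$. ∎

### A.5 Proof of Theorem 4

*The initial state.* All three games have one non-terminal state $y$ in layer 1. At $x_0$, agent 2 has three actions:

- *In* leads to $y$.
- *Half* leads to $y$ with probability $1/2$, to a win with probability $3/8$, and otherwise to a loss.
- *Out* leads to a win with probability $1/2$, and otherwise to a loss.

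If agent 2 wins from $y$ with probability $q$, these actions pay $q$, $q/2+3/8$ and $1/2$. Their regrets are $(0,\frac18,\frac12)$ at $q=1$ and $(\frac12,\frac18,0)$ at $q=0$. Moreover, *In* has regret at least $1/8$ when $q\le1/2$, and *Out* has regret at least $1/8$ when $q\ge1/2$.

Call an update at $y$ a *jump* if it moves $q$ between $1$ and $[0,\frac12]$, or between $0$ and $[\frac12,1]$. A jump leaves the strategy at $x_0$ unchanged, and that strategy's regrets before and after sum to at least $1/8$. It therefore suffices to show that there are infinitely many jumps.

*(a)* At $y$, agent 1 chooses $a$ or $b$. Agent 2 wins exactly when $a$ is chosen, and agent 1 wins on a fair coin in either case. Let $\Delta=Q_1(y,a)-Q_1(y,b)$. Every selector gives $q=1$ if $\Delta>0$ and $q=0$ if $\Delta<0$.

Define $G$ and $w$ as before, starting the product after $N_0=\lceil c\rceil$. After $N$ updates, each of the two entries equals
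$$\frac12+\frac1{G(N)}\Big(O(1)+\sum_{N_0<j\le N}w(j)\xi_j\Big),$$
where the $\xi_j=\pm\frac12$ are independent and symmetric. Since $w(j)\asymp j^{c-1}$ and $c\ge1/2$, we have $\sum w(j)^2=\infty$.

Condition on $\theta$, on the entire sequence of visited pairs, and on the first $m$ coins of each action. The visits are independent of the coins. After episode $k$, the difference $\Delta$ is a weighted sum $Z_k$ of independent signs, with standard deviation $s_k$, plus a term $o(s_k)$.

As $\mathbb EZ_k^4\le3s_k^4$, symmetry and the Paley–Zygmund inequality give probability at least $3/32$ to each of $Z_k\ge s_k/2$ and $Z_k\le-s_k/2$. So each sign of $\Delta$ occurs infinitely often with conditional probability at least $3/32$. Letting $m\to\infty$, Lévy's zero–one law shows that both signs occur infinitely often almost surely.

Eventually both entries lie in $(0,1)$, so every update at $y$ changes $\Delta$. A sign change then passes through at most one tied table. Whatever $q$ is selected at that tie, a jump occurs.

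*(b)* Use the same game, except that agent 1 always wins from $y$. Starting from zero, each of its entries equals $1-1/G(N)$ after $N$ updates. Thus $\Delta$ has the sign of the difference between the two visit counts. Along visits to $y$, this difference is a simple symmetric random walk. It changes sign infinitely often, each time through a single tie.

*(c)* At $y$, agents 1 and 3 each choose $a$ or $b$, and both win exactly when their choices agree. Agent 2 wins exactly at $(a,a)$. Call this stage game $g^*$. When $0<\|g-g^*\|_\infty<1/2$, both $(a,a)$ and $(b,b)$ are equilibria of $g$. Select between them by the parity of $\lfloor\log_2\|g-g^*\|_\infty\rfloor$, and use any Borel selection elsewhere.

Transitions from $y$ are deterministic. Almost surely, $\|Q(y)-g^*\|_\infty$ is positive and tends to zero, with consecutive ratios tending to one. The parity therefore changes infinitely often, and each change is a jump. ∎

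### A.6 Proof of Theorem 5

We build the game backwards. A *source* produces noise of order $k^{-(1/2-c)}$. Each block of three layers cancels the larger non-oscillating terms and amplifies the noise. Eventually the noise decides an agent's action. All estimates hold almost surely on an event of positive probability specified during the construction.

*Expansions.* Let $\mathcal P$ be the class of finite linear combinations of $k^{-\nu}(\log k)^i$, with $\nu\ge0$ and integer $i\ge0$. Coefficients may be random, but the list of pairs $(\nu,i)$ must be deterministic. For $0<\beta\le\frac12-c$, define
$$\mathcal R=\mathcal P+O^*(k^{-\beta}),\qquad\mathcal E=k^{-c/2}\mathcal R,\qquad\mathcal J=k^{-c}\mathcal R.$$
In formulas, these symbols stand for unspecified members of the classes. The classes grow as $\beta$ decreases. The class $\mathcal R$ is a ring, and $\mathcal J\subset\mathcal E$ are ideals. By Taylor's theorem, an analytic function vanishing at the origin maps tuples from $\mathcal E$ into $\mathcal E$.

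A *clock* of exponent $\lambda\in(0,c/2]$ is a sequence $Ck^{-\lambda}(1+\mathcal E)$, where $C>0$ may be random.

*The averaging operator.* Put $(TS)_k=G(k)^{-1}\sum_{j\le k}w(j)S_{j-1}$. Below, $A$ denotes a random constant that may change between occurrences. By (6) and (7), neither of which needs tameness,
$$Q^k(z)=T(PV(z))_k+Ak^{-c}+O^*(k^{-1/2})=T(PV(z))_k+\mathcal J.\tag{10}$$
Comparing sums with integrals gives
$$T(k^{-\nu}\log^ik)=ck^{-c}\int_1^ks^{c-1-\nu}\log^is\,ds+Ak^{-c}+O^*(k^{-1}),\tag{11}$$
and $T(O^*(k^{-\nu}))=Ak^{-c}+O^*(k^{-\nu})$ for $0<\nu\le1$. Hence $T$ preserves $k^{-\nu}\mathcal R$ for $0\le\nu\le c$. It also maps clocks to clocks of the same exponent.

*Noise.* The source will provide a stationary Ornstein–Uhlenbeck process $\Xi_0(\tau)$. A *noise* is a process $\Xi=\rho(\partial)\Xi_0$, where $\rho$ is a nonzero real rational function bounded on the imaginary axis. This denotes stationary filtering with frequency response $\rho(i\xi)$: a multiple of $\Xi_0$ plus its convolution with an exponentially decaying kernel.

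Every noise is a nondegenerate centred stationary Gaussian process whose covariance tends to zero. Standard Gaussian tail bounds give $\Xi(\log k)=O^*(1)$, with oscillation $O^*(k^{-1/2})$ on $[\log(k-1),\log k]$. Replacing the sum by an integral and substituting $\tau=\log s$ therefore gives, for $0<\nu\le1/2$ and $\nu\ne c$,
$$T\big(k^{-\nu}\Xi(\log k)\big)=k^{-\nu}\Big(\frac c{c-\nu+\partial}\Xi\Big)(\log k)+Ak^{-c}+O^*(k^{-\nu-1/2}).\tag{12}$$
The filter integrates from $-\infty$ if $\nu<c$ and from $+\infty$ if $\nu>c$. The change of endpoint is absorbed in $A$.

Call $S$ *$\beta$-noisy* if
$$S_k=\mathcal P+\Lambda k^{-\beta}\Xi(\log k)+O(k^{-\beta-\epsilon})$$
for a noise $\Xi$, a random $\Lambda\ne0$ and some $\epsilon>0$. If $\beta\ne c$, then $T$ preserves this property.

*Agents and signals.* Each layer $t$ has its own agents, one of whom is its *reader* $A_t$. An agent has two actions, $0$ and $1$, where it is said to act, and one action elsewhere. All payoffs not mentioned are zero. The *signal* of a state $x$ in layer $t$ is the sequence $V^k_{A_{t-1}}(x)$.

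Suppose all strategy probabilities in a subgame lie in $\mathcal R$. By (10) and backward induction, an agent who never wins in that subgame has values in $\mathcal J$ there. We maintain this condition on strategies for the current $\beta$. Non-terminal successors therefore contribute only terms in $\mathcal J$ to the entries of $A_{t-1}$ and of the layer-$t$ agents other than the reader.

*Quotient states.* Let $\mathbf S$ be signals from layer $t+1$, and let $\ell_0,\ell_1$ be deterministic affine forms. The reader $A_t$ chooses $a$, and a helper chooses $b$. With probability $1/2$ the game stops, the helper wins if $a=b$, and $A_{t-1}$ wins if $b=1$.

The remaining probability is spread over the input states, a terminal win for $A_t$, and a terminal state where nobody wins. Choose it so that the reader's expected target under $a=1$ exceeds that under $a=0$ by $\eta(\ell_0-b\ell_1)(\mathbf S)$. For small $\eta>0$, this is done by placing positive coefficients under $a=1$ and negative ones under $a=0$.

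By (10), the reader is indifferent when $b=1$ has probability
$$q=\frac{\ell_0(T\mathbf S)+\mathcal J}{\ell_1(T\mathbf S)+\mathcal J}.\tag{13}$$
In each use below, the numerator is eventually positive and smaller than the denominator. The stage game then has the best-response pattern of matching pennies, so its equilibrium is unique. The helper mixes with probability $q$, and the reader with probability $\frac12+\mathcal J$. If $q\in\mathcal R$, the signal is $q/2+\mathcal J$.

*The source.* Again a reader chooses $a$ and a helper chooses $b$, but the game always stops. The helper wins if $a=b$, and $A_{t-1}$ wins if $b=1$. The reader wins on a fair coin if $b=0$ and loses otherwise.

Multiplied by $G(k)$, the reader's advantage from $a=1$ is $W+e_k$ when $b=0$ and $-W'$ when $b=1$. Here $W$ and $W'$ are independent, symmetric and atomless, and $e_k=-\sum_{j>k}w(j)\delta_j$, where the $\delta_j$ are i.i.d. differences of two fair coins. We require $W,W'>0$. Then eventually
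$$q=\frac{W+e_k}{W+W'+e_k}.$$

By [10], on an enlarged probability space the partial sums of the $\delta_j$ are almost surely within $O(\log k)$ of a multiple of a Brownian motion $B$. Summation by parts gives
$$e_k=C'k^{c-1/2}\,\Xi_0(\log k)+O^*(k^{c-1}),\qquad\Xi_0(\tau)=e^{(1/2-c)\tau}\int_{e^\tau}^\infty s^{c-1}\,dB(s),$$
with $C'\ne0$. The covariance of $\Xi_0$ is proportional to $e^{-(1/2-c)|\tau-\tau'|}$, so it is a stationary Ornstein–Uhlenbeck process. Expanding $q$ in $e_k$ shows that the signal $q+\mathcal J$ is $(\frac12-c)$-noisy.

*Clock states.* For $m\ge2$, let agents $Z_1,\dots,Z_m$ and $U_1,\dots,U_m$ act, where $U_m$ is the reader. Let $z_i$ and $u_i$ be their probabilities of playing 1. Consider these Boolean payoffs:

- $Z_i$ wins if it matches $U_i$.
- For $i<m$, $U_i$ receives the action of $Z_i$ if it plays 1, and that of $Z_{i+1}$ otherwise.
- $U_m$ receives the product of the actions of the $Z_i$ if it plays 0.
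- $A_{t-1}$ receives the action of $Z_1$.

First take $m=2$ and always stop with these payoffs. The table is exactly $g^*+r^2(\theta-g^*)$, where $g^*$ is the payoff table and $r=G(k)^{-1/2}$. With $z=r\zeta$, a completely mixed equilibrium solves
$$2u_i-1=r^2J_i,\qquad\zeta_1-\zeta_2=rJ_3,\qquad\zeta_1\zeta_2=J_4,$$
where the $J$'s are polynomials in $(r\zeta,u)$ determined by $\theta$. We require that $J_4$ be positive at $z=0$, $u=(\frac12,\frac12)$. This has probability $1/2$.

At $r=0$ there is then one solution with positive $\zeta$, and its Jacobian is invertible. The implicit function theorem gives a solution analytic in $r$. The equations force every completely mixed equilibrium to approach that same point, so it is eventually the only one. A mixing selector returns it. The signal $z_1+\mathcal J$ is a clock of exponent $c/2$.

Now take any $m\ge2$, with such a clock as input. With probability $1/2$, stop with the payoffs above. Otherwise, move to the input state if $U_m$ plays 1, and stop without winners if it plays 0. The indifference equations are
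$$2u_i-1=J,\qquad z_i-z_{i+1}=J,\qquad z_1\cdots z_m=Ck^{-c/2}(1+\mathcal E)+J,$$
where each $J$ is a polynomial in $(z,u)$ with coefficients in $\mathcal J$.

Substitute $z=(Ck^{-c/2})^{1/m}\zeta$. We obtain the system $2u_i=1$, $\zeta_i=\zeta_{i+1}$, $\prod\zeta_i=1$, perturbed by polynomials with coefficients in $\mathcal E$. The unperturbed system has one positive solution, with invertible Jacobian. As before, the completely mixed equilibrium eventually exists and is unique, and $\zeta_i=1+\mathcal E$. The signal is a clock of exponent $c/(2m)$. All strategies at the source and clock states lie in $\mathcal R$.

*An amplifying block.* Let $S$ be a $\beta$-noisy signal with $\beta\ne c$. Let $\gamma\in\{c/4,c/6\}$ satisfy $\gamma<\beta$. Since $S$ is bounded, it converges. Taylor expansion at the limit shows that $F=1/(2+TS)$ is $\beta$-noisy, with limit in $[\frac13,\frac12]$.

Choose a nonzero real polynomial $\chi$ that vanishes at $\nu$ to order greater than $i$, for every term $k^{-\nu}\log^ik$ of $F$ with $\nu<c/2$. The list of terms is deterministic, so $\chi$ is too. Put $p=\deg\chi$. Choose distinct clock exponents $\lambda_0,\dots,\lambda_p$ of the form $c/(2m)$, with $m\ge2$ and $\lambda_j+\beta\ne c$. Partial fractions give real numbers $\eta_j$ with
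$$\rho(\nu):=\frac{\chi(\nu)}{\prod_j(c-\lambda_j-\nu)}=\sum_j\eta_j\,\frac c{c-\lambda_j-\nu}.$$

Define $F_j=k^{\lambda_j}T(k^{-\lambda_j}F)$. By (11), for $\nu<c/2$ the map $F\mapsto\sum_j\eta_jF_j$ sends $k^{-\nu}\log^ik$ to
$$(-\partial_\nu)^i\big[\rho(\nu)k^{-\nu}\big]+\mathcal E.$$
For the terms of $F$, the derivative vanishes by the choice of $\chi$. Terms with $\nu\ge c/2$ are also sent into $\mathcal E$. By (12), the noise is filtered by $\rho(\beta-\partial)$, so it remains a noise. Thus
$$\sum_j\eta_jF_j=k^{-c/2}\mathcal P+\Lambda k^{-\beta}\Xi(\log k)+O(k^{-\beta-\epsilon}),\qquad\Lambda\ne0.\tag{14}$$

We realise and amplify this combination with three layers of quotient states, listed backwards in time.

1. For each $j$, divide one clock of exponent $\lambda_j$ by $2+S$ at one state, and by $1$ at another. By (13), the signals are $C_jk^{-\lambda_j}(F+\mathcal E)$ and $C_jk^{-\lambda_j}(1+\mathcal E)$, with the same $C_j>0$.

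2. Divide the first signal by the second. The quotient is $(1-\lambda_j/c)F_j+\mathcal E$, and it tends to $\lim F$. A deterministic linear combination $\ell$ of the resulting signals therefore has the form (14). So does $T\ell$, since $\beta\ne c$.

3. Let $K$ be a clock of exponent $\gamma$, and divide $\ell+K/2$ by $K$. The quotient is $\frac12+C^{-1}k^\gamma(T\ell+\mathcal J)(1+\mathcal E)$, which tends to $\frac12$.

All new strategies lie in $\mathcal R$ once $\beta$ is replaced by $\beta-\gamma$. The final signal is $(\beta-\gamma)$-noisy, and has the form
$$\tfrac14+k^{-c/4}\mathcal P+\Lambda k^{-(\beta-\gamma)}\Xi(\log k)+O(k^{-(\beta-\gamma)-\epsilon}).\tag{15}$$

*Iteration.* Start from the source, where $\beta=\frac12-c>c$. While $\beta\ge c/4$, add a block with $\gamma=c/4$. If that would make the new exponent $c$ or $0$, use $\gamma=c/6$ instead. This happens at most twice. After fewer than $2/c-3$ blocks, we obtain a signal $S$ of the form (15) with noise exponent $\beta'\in(0,c/4)$.

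Clock states are placed alongside the blocks, so only two further layers are needed after the first block. The positivity requirements involve disjoint sets of independent variables. They therefore hold together with positive probability.

*Failure of convergence.* Add a state $y$ in layer 1, where $A_1$ acts. With probability $1/2$ the game stops, and $A_0$ wins exactly if $A_1$ played 1. Otherwise, action 1 leads to the state with signal $S$, and action 0 lets $A_1$ win with probability $1/4$. At the root, $A_0$ chooses between moving to $y$ and winning with probability $1/4$. Every play has fewer than $3(2/c-3)+4<6/c$ steps.

By (10), (12) and (15), the estimated advantage of action 1 at $y$ is
$$\Lambda k^{-\beta'}\big(\Xi(\log k)+o(1)\big)$$
for a noise $\Xi$ and some $\Lambda\ne0$. The sequence $\Xi(j\log2)$ is stationary, Gaussian and nondegenerate, with covariance tending to zero. It is therefore ergodic, and almost surely exceeds $1$ and falls below $-1$ infinitely often. So the advantage changes sign infinitely often.

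Exact ties have probability zero, because the advantage depends affinely, with nonzero coefficient, on an initial entry at $y$ that is independent of everything else. Hence infinitely many single updates switch $A_0$'s winning probability from $y$ between $0$ and $1/2$. The root strategy is unchanged by such an update, and its regrets before and after sum to $1/4$. This gives $\limsup\mathsf{Exploit}\ge1/8$. ∎
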